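# A Short Proof of Consistency of Adaptive Thresholding for Regulatory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptively thresholded lasso of Shojaie, Basu and Michailidis estimates both the edges and the order of a graphical Granger model. We give a short, self-contained proof of its consistency theorem. Both kinds of selection error are read off one quadratic inequality: the sign of the quadratic shows that every true edge passes the basic threshold, and its maximum bounds the number of false edges. The argument improves the constants and applies to any threshold. A separate example shows that two scaling conventions, implicit in the original proof, are needed for the theorem to hold.

**Keywords** Graphical Granger causality · thresholded lasso · restricted eigenvalue · order selection

## 1 Introduction

Time course measurements of gene expression can reveal which genes regulate which, and with what delay. Following Granger (1969), such effects are represented by the nonzero coefficients of a vector autoregressive (VAR) model. Typically there are many more coefficients than samples, and the order of the model is unknown.

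Shojaie and Michailidis (2010) estimate the network and the order together with the truncating lasso, which presumes that effects decay with the lag. Shojaie et al (2012), called SBM below, avoid this presumption by thresholding the ordinary lasso, with a higher threshold at lags that contain few estimated edges. Their Theorem 1 bounds the false positive and false negative rates and gives a condition for recovering the order.

The proof in SBM rests on several earlier results. It uses the error bounds of Bickel et al (2009), in $\ell_2$ on the support and in $\ell_1$ off it. It also uses Theorems 1.1 and 3.1 of Zhou (2010), which analyze repeated thresholding with least squares refitting and bring in a sparse eigenvalue $\Lambda_{\min}(2s)$. For a single regression, the most direct earlier treatment we know is that of Zhou et al (2009, Lemmas 4.1 and 4.2). It needs no refitting, but it first establishes separate error bounds on and off the support and then deduces a thresholding lemma. Later false positive bounds for time series appear in Basu et al (2015) and Basu and Michailidis (2015).

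In this note, the two error bounds and the thresholding results are replaced by one inequality, (6) below. It follows in a few lines from the definition of the lasso, and the only result quoted in the proof is the normal tail bound. The ingredients are not new. The noise event is that of Zhou (2010), the comparison of objective values and the resulting cone condition are as in Bickel et al (2009), counting large coefficients by their $\ell_1$ mass is as in Zhou et al (2009), and the count over lags follows SBM. The simplification comes from putting the number of false edges into the basic inequality itself, so that one parabola controls both errors.

Section 2 describes the estimator, then states and proves the theorem. Section 3, which the proof does not use, shows why the scaling conventions are needed. Section 4 compares the argument with the earlier ones.

## 2 Estimation of Granger Causal Networks by Adaptive Thresholding

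### 2.1 Background

Let $\mathcal X^t$ be the $n\times p$ matrix of observations of $p$ genes at time $t=1,\dots,T$. The VAR($d$) model is

$$\mathcal X^T=\sum_{t=1}^{d}\mathcal X^{T-t}(A^t)'+[\varepsilon_1,\dots,\varepsilon_p],\tag{1}$$

where a prime denotes transposition, $1\le d\le T-1$ and $A^d\neq0$. The noise vectors $\varepsilon_i\sim N(0,\sigma^2I_n)$ are independent of each other and of the past. We set $A^t=0$ for $t>d$.

Put $m=(T-1)p$ and $\mathcal X=[\mathcal X^{T-1},\dots,\mathcal X^1]$. Let $a_i\in\mathbb R^m$ list the $i$th rows of $A^1,\dots,A^{T-1}$. The $i$th column of (1) is then the regression $y_i=\mathcal Xa_i+\varepsilon_i$. All probabilities are conditional on $\mathcal X$.

The edge set is $E=\{(i,j,t):A^t_{ij}\ne0\}$. Write $\|\cdot\|_0$ for the number of nonzero entries, $s=\max_i\|a_i\|_0\ge1$ for the largest number of parents, and $a_0=\min_{(i,j,t)\in E}|A^t_{ij}|$ for the smallest effect. The restricted eigenvalue condition $RE(\mathcal X)$, with constant $K=K(s,3)$, says that

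$$\|\nu_J\|_2\le K\,\frac{\|\mathcal X\nu\|_2}{\sqrt n}\quad\text{whenever } |J|\le s \text{ and } \|\nu_{J^c}\|_1\le3\|\nu_J\|_1 .\tag{2}$$

### 2.2 The Adaptively Thresholded Lasso and Its Consistency

Fix $\lambda,\tau,\beta,M>0$ and let $q=\beta p^2/(T-1)$. The estimator of SBM has three steps.

(i) Form $\tilde A^1,\dots,\tilde A^{T-1}$ from any minimizers

$$\tilde a_i\in\operatorname*{argmin}_{z\in\mathbb R^m}\ \frac1{2n}\|y_i-\mathcal Xz\|_2^2+\lambda\|z\|_1,\qquad i=1,\dots,p.\tag{3}$$

(ii) Let $\Psi^t=e^M$ if $\|\tilde A^t\|_0<q$, and $\Psi^t=1$ otherwise. Set $\hat A^t_{ij}=\tilde A^t_{ij}\,\mathbf 1\{|\tilde A^t_{ij}|\ge\tau\Psi^t\}$.

(iii) Set $\hat d=\max\{t:\|\hat A^t\|_0\ge q\}$.

Let $FP$ count the entries with $\hat A^t_{ij}\ne0=A^t_{ij}$, and $FN$ those with $\hat A^t_{ij}=0\ne A^t_{ij}$. The error rates are

$$FPR=\frac{FP}{(T-1)p^2-|E|},\qquad FNR=\frac{FN}{|E|}.$$

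We state the theorem under the conventions of its original proof. Edges and parents are counted with their lags, and $\tau=4\lambda$. The constant printed in SBM once as $\gamma$ and otherwise as $\delta$ is called $\delta$. The scaling is that of Zhou (2010), whose results SBM apply unchanged: the loss has the factor $1/(2n)$, and the columns of $\mathcal X$ have norm at most $\sqrt n$. SBM display the factor $1/n$ and leave the column bound unstated. Section 3 shows that either departure from Zhou's scaling makes the theorem false, and Remark 1 gives the valid form for every scaling.

**Theorem 1 (Error Control and Order Selection; SBM)** *In model (1), let the columns of $\mathcal X$ have norm at most $\sqrt n$, let (2) hold, and write $|E|=\zeta(T-1)p^2$ with $0<\zeta<1$. Suppose that, for some $\theta>0$,*

$$\lambda\ge2\sigma\sqrt{1+\theta}\,\sqrt{\frac{2\log m}{n}},\qquad \tau=4\lambda,\qquad a_0>c\lambda\sqrt s,\quad\text{where } c=4+3K^2 .$$

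*Let $b=3K^2/4$ and $\beta>(T-1)bs/p$. Then, with probability at least $1-p/(m^\theta\sqrt{\pi\log m})$, all of the following hold.*

*(i) $FPR\le\dfrac{bs}{(T-1)p(1-\zeta)}$.*

*(ii) $FNR\le\dfrac{\beta}{(T-1)\zeta}$. Moreover, $FNR=0$ if some $\delta>0$ satisfies $\min_{A^t\ne0}\|A^t\|_0>\delta p^2$ and $\beta<\delta/(T-1)$.*

*(iii) If such a $\delta$ exists, then $\hat d=d$.*

*Proof* Each of the $pm$ coordinates of the vectors $\mathcal X'\varepsilon_i/n$ is centered normal with variance at most $\sigma^2/n$. Apply the standard normal bound $\mathbb P(|Z|>x)\le\sqrt{2/\pi}\,e^{-x^2/2}/x$ at $x=\sqrt{2(1+\theta)\log m}$. It gives

$$\|\mathcal X'\varepsilon_i/n\|_\infty\le\lambda/2\quad\text{for all } i,\tag{4}$$

except with probability at most $pm\cdot m^{-1-\theta}/\sqrt{\pi\log m}$. Assume (4) from now on.

Fix $i$. Let $S$ be the support of $a_i$, let $v=\tilde a_i-a_i$, and let $F_i$ be the number of $j\notin S$ with $|\tilde a_{ij}|\ge\tau$. The objective in (3) is no larger at $\tilde a_i$ than at $a_i$, so

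$$\frac{\|\mathcal Xv\|_2^2}{n}\le\frac{2\varepsilon_i'\mathcal Xv}{n}+2\lambda\big(\|v_S\|_1-\|v_{S^c}\|_1\big)\le\lambda\big(3\|v_S\|_1-\|v_{S^c}\|_1\big).\tag{5}$$

The left side is nonnegative, so (2) applies with $J=S$ and bounds that side below by $u^2/K^2$, where $u=\|v_S\|_2$. On the right, $\|v_S\|_1\le\sqrt s\,u$ and $\|v_{S^c}\|_1\ge\tau F_i$. With $R=3K^2\lambda\sqrt s$, we obtain

$$\boxed{\,K^2\lambda\tau\,F_i\le u\,(R-u).\,}\tag{6}$$

The parabola on the right is negative for $u>R$ and never exceeds $R^2/4$. Hence

$$|\tilde a_{ij}|\ge a_0-R\ge\tau\quad\text{for all } j\in S,\qquad\qquad F_i\le\frac{9K^2\lambda s}{4\tau}\le bs.\tag{7}$$

Since $\Psi^t\ge1$, we have $FP\le\sum_iF_i\le pbs$, which is (i).

By (7), a true edge can be lost only at a lag with $\Psi^t>1$, and at such a lag $\|A^t\|_0\le\|\tilde A^t\|_0<q$. Thus $FN\le(T-1)q=\beta p^2$. If $\delta$ exists, every nonzero $A^t$ has more than $\delta p^2>q$ edges, so none is lost. This proves (ii).

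In the latter case $\|\hat A^d\|_0\ge\|A^d\|_0>q$, while $\|\hat A^t\|_0\le FP\le pbs<q$ for $t>d$. This proves (iii). □

We record three remarks on the scope of the argument.

1. The proof works for any threshold and any scaling. Suppose the columns have norm at most $L\sqrt n$, and multiply the lower bound on $\lambda$ by $L$, so that (4) holds with the same probability bound. For any $\tau>0$ with $a_0\ge\tau+3K^2\lambda\sqrt s$, the theorem then holds with
$$b=\frac{9K^2\lambda}{4\tau}.$$
At $\tau=4\lambda$ this is $9K^2/16$, in place of $3K^2/4$. The condition involving $\delta$ can also be weakened to $\min_{A^t\ne0}\|A^t\|_0\ge q$. A loss with factor $1/n$ and penalty parameter $\lambda_n$ is the case $\lambda=\lambda_n/2$.

2. The freedom in $\tau$ matters for order selection. Since $\|A^t\|_0\le ps$, the hypotheses of Theorem 1(iii) imply $\delta<s/p$, and hence $(T-1)^2b<1$. Taking a coordinate vector in (2) gives $K\ge1$, so those hypotheses force $T=2$. Remark 1 removes this restriction. If every nonzero lag has at least $q$ edges, any threshold with
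$$\frac{9K^2\lambda\,ps}{4q}<\tau\le a_0-3K^2\lambda\sqrt s$$
gives $FNR=0$ and $\hat d=d$ on the event (4), for every $T$.

3. No stationarity is used. If a random design satisfies the column bound and (2), for a fixed $K$, with probability at least $1-\alpha$, then the conclusions hold unconditionally with $\alpha$ added to the failure probability.

## 3 An Illustrative Example

The following example shows that the scaling conventions belong to the theorem and are not a limitation of our proof. It uses a fixed design, which the theorem permits.

**Proposition 1 (Necessity of the Scaling Conventions)** *Whatever function of $K$ and $\Lambda_{\min}(2s)$ is used for $c$, Theorem 1(i) becomes false if (a) the factor $1/(2n)$ in (3) is replaced by $1/n$, or (b) columns of norm up to $2\sqrt n$ are allowed.*

Here $\Lambda_{\min}(2s)$ is the minimum of $\|\mathcal X\nu\|_2^2/n$ over unit vectors with $\|\nu\|_0\le2s$.

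*Proof* Take $T=2$, $\sigma=\theta=1$, $k=10^5$ and $p=1+k+kN$, with $N\to\infty$. Put $\mu=2\sqrt{\log p/n}$ and $\lambda=2\mu$, the smallest value allowed, so that $\tau=8\mu$. Let $e_0,e_g,e_{gl}$, for $1\le g\le k$ and $1\le l\le N$, be orthonormal in $\mathbb R^n$. With $\rho=0.999$, let the columns of $\mathcal X/\sqrt n$ be

$$x_0=0.1\,e_0,\qquad x_g=0.1\,e_g,\qquad x_{gl}=0.31\,x_0-0.01\,x_g+\rho\,e_{gl}.$$

They are linearly independent and have norm at most 1. The coordinates of $\mathcal X\nu/\sqrt n$ along $e_0,e_g,e_{gl}$ are

$$0.1\Big(\nu_0+0.31\sum_{g,l}\nu_{gl}\Big),\qquad 0.1\Big(\nu_g-0.01\sum_l\nu_{gl}\Big),\qquad \rho\,\nu_{gl}.$$

If $\|\nu_{\{j\}^c}\|_1\le3|\nu_j|$, the coordinate along $e_j$ has modulus at least $0.007|\nu_j|$. Hence $K(1,3)\le143$ and $b<k$.

Give each row of $A^1$ one nonzero entry, equal to $1/2$, in position $0$. Then $s=1$, and $\beta=k/p$ is admissible, with $q=kp$. The matrix $\mathcal X'\mathcal X/n$ does not depend on $n$, so neither does $c$. We may therefore choose $n\ge p^3$ so large that $a_0>c\lambda$. Note that $p\mu\to0$.

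For row $i$, the variables $\xi_j=e_j'\varepsilon_i/\sqrt n$ are independent $N(0,1/n)$. With probability tending to one, the following two properties hold in all rows.

- Every $|\xi_j|$ is at most $\mu$. This follows from the tail bound used for (4).
- For every $g$, at least $p^{0.005}$ indices $l$ have $\xi_{gl}\ge0.705\mu$. Indeed, each of these $kp$ counts is binomial with mean $h=N\,\mathbb P(Z\ge1.41\sqrt{\log p})=p^{0.00595+o(1)}$. By Chernoff's bound, it falls below $h/2$ with probability at most $e^{-h/8}$.

On this event, fix a row and define

$$z_{gl}=\frac{(\rho\xi_{gl}-0.7\mu)_+}{\rho^2},\qquad z_g=0.01\sum_lz_{gl}+10\xi_g-100\mu,$$

$$z_0=\frac12-0.31\sum_{g,l}z_{gl}+10\xi_0-100\mu .$$

We have $0\le z_{gl}\le\mu$, and $z_{gl}\ge0.004\mu$ whenever $\xi_{gl}\ge0.705\mu$. Thus, for large $p$, $z_0>0$ and every $z_g>16\mu$. The residual $r=(y_i-\mathcal Xz)/\sqrt n$ satisfies

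$$x_0'r=x_g'r=\mu,\qquad x_{gl}'r=0.3\mu+\min(\rho\xi_{gl},\,0.7\mu).$$

So $|x_j'r|\le\mu$ for all $j$, with $x_j'r=\mu$ whenever $z_j>0$. Since $z\ge0$, these are the subgradient conditions for the strictly convex function $(2n)^{-1}\|y_i-\mathcal Xz\|_2^2+\mu\|z\|_1$. Therefore $z$ is its unique minimizer.

In case (a), this $z$ is the lasso estimate. The $kp=q$ entries $z_g$, taken over all rows, are nonzero, so $\Psi^1=1$. They all exceed $\tau$, and none is a true edge. Thus $FP\ge kp>pbs$ with probability tending to one. Theorem 1(i) would instead give $FP\le pbs$ with probability at least $1-(\pi\log p)^{-1/2}$.

For (b), use the design $2\mathcal X$ and the coefficients $A^1/2$, again with $n$ large enough that $a_0>c\lambda$. The responses are unchanged and $K$ is halved. The minimizer of (3) is $z/2$, whose entries $z_g/2$ still exceed $\tau$, and the same contradiction follows. □

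## 4 Discussion

The proof of Theorem 1 consists of a union bound, inequality (6), and a count over lags. Compared with the proof in SBM, it needs no likelihood decomposition, no quoted lasso error bounds and no analysis of refitted estimators. In particular, it avoids $\Lambda_{\min}(2s)$ and the condition $s\ge K^4$ in Theorem 1.1 of Zhou (2010). Compared with Zhou et al (2009), the saving is smaller: two error bounds and a thresholding lemma become the single inequality (6).

The shorter argument also gives smaller constants. The signal strength constant $4+3K^2$ is below that of Zhou (2010, Theorem 1.1), which is at least $4\sqrt2+4K^2$. Since $K\ge1$, it is also below the constant $8K^2$ of Zhou et al (2009). The false positive constant falls from $3K^2/4$ to $9K^2/16$. Finally, because (6) holds for every threshold, the same lines establish order selection for series with any number of time points.
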